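# Beyond Stuttering Equivalence: Every Non-Trivial Congruence Strictly Coarser than Branching Bisimilarity Encodes Boolean Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stuttering equivalence and its action-based counterpart, branching bisimilarity, minimise a system with $n$ states and $m$ transitions in $O(m\log n)$ time. We ask whether any weaker notion is as cheap. Consider any congruence for prefixing, parallel composition, relational renaming and hiding that is strictly coarser than branching bisimilarity and does not relate all processes. We show that computing selected entries of a Boolean matrix product reduces in linear time to computing its classes. If the congruence is also preserved by operators that suspend a process, then detecting directed cycles of any fixed length reduces to the same task in near-linear time. On parity games, a trace-preserving congruence that contains stuttering equivalence can escape the matrix product only if it adds nothing beyond ignoring divergence. Finally, we compute governed stuttering bisimilarity of parity games in $O(m^2\log m)$ time, and show that time $O(m^{2-\varepsilon})$ would give an exponential speed-up for the satisfiability of general circuits.

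## 1 Introduction

A verification problem usually reaches its solver as a large graph: a transition system, a Kripke structure or a parity game. Much of this graph is redundant, so it is natural to quotient it by a behavioural equivalence first. The equivalence should be coarse, so that the quotient is small. It should also be cheap, so that computing the quotient pays off.

Cranen, Keiren and Willemse [6] proposed *stuttering equivalence* [4] for this role in parity games, largely because it is cheaper than delayed simulation [10]. They left the search for weaker notions as future work. Stuttering equivalence and the closely related *branching bisimilarity* [9, 13] have since become computable in $O(m\log n)$ time [14, 16]. The weaker notions have not kept up. *Governed stuttering bisimilarity* [7, 8], which can relate vertices of different players, comes with an $O(n^2m)$ algorithm, and weak bisimilarity is traditionally computed from a transitive closure [17].

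Known lower bounds leave room for an undiscovered equivalence that is both weaker and equally cheap. Groote and Martens [15] reduce the intersection problem for two finite automata to simulation equivalence, but this concerns one equivalence. Sawa and Jančar [19] treat all relations between strong bisimilarity and the trace preorder, but they prove P-hardness, which is compatible with linear time. Valmari [20] classifies a large family of congruences for the operators that we use, but only those of the linear-time kind. Our contributions are twofold.

First, we prove a dichotomy for all congruences that contain branching bisimilarity. Apart from the relation that identifies everything, each of them either equals branching bisimilarity or encodes Boolean matrix multiplication (Theorem 1). In the second case, an $O(m\log m)$ algorithm for its classes would multiply $n\times n$ Boolean matrices in $O(n^2\log n)$ time. The theorem covers weak, delay and $\eta$-bisimilarity, and every congruence between these and branching bisimilarity. All of those coincide with strong bisimilarity when there are no silent steps, so their hardness has to come from the silent steps alone. If operators may also suspend a process, the bound rises to the complexity of detecting cycles of any fixed length, which has been conjectured to be essentially quadratic (Theorem 2).

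Second, we turn to parity games. The dichotomy carries over, up to divergence, to equivalences obtained by reading a game as a labelled system and applying a trace-preserving congruence (Theorem 3). Governed stuttering bisimilarity is not obtained in this way. We compute it in $O(m^2\log m)$ time, and show that the exponent 2 cannot be lowered unless exhaustive search for circuit satisfiability can be beaten by an exponential factor (Theorem 4).

Several popular hardness conjectures have recently been reported false [1, 18]. We therefore state all lower bounds as reductions, which hold without any complexity assumption.

*Structure.* Section 2 fixes notation for processes, congruences and matrix products. Section 3 proves the dichotomy and its strengthening for suspension. Section 4 treats parity games, and Section 5 lists open problems.

## 2 Preliminaries

### 2.1 Processes and Congruences

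We fix an infinite set of *visible* actions, containing $0$ and $1$, and a *silent* action $\tau$. The letter $a$ ranges over visible actions and $\alpha$ over all actions. A *process* is a state of a finite labelled transition system (LTS). The *size* of an LTS is its number of states plus transitions.

We write $\Rightarrow$ for the reflexive-transitive closure of $\xrightarrow{\tau}$. The *traces* of a process are the finite sequences of visible actions along its paths. The sum $\sum_i\alpha_i.p_i$ is a fresh state with an $\alpha_i$-transition to $p_i$ for each $i$, and $\mathsf{nil}$ is the empty sum.

**Definition 1.** A symmetric relation $\mathcal R$ is a *branching bisimulation* if $p\mathrel{\mathcal R}q$ and $p\xrightarrow{\alpha}p'$ imply that

- $\alpha=\tau$ and $p'\mathrel{\mathcal R}q$, or
- $q\Rightarrow q'\xrightarrow{\alpha}q''$ for some $q',q''$ with $p\mathrel{\mathcal R}q'$ and $p'\mathrel{\mathcal R}q''$.

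The largest such relation is *branching bisimilarity*, written $\sim$ throughout this paper. Requiring in addition that related processes agree on the existence of an infinite $\tau$-path within their class yields *stuttering equivalence*, written $\eqsim$.

We use the following standard properties [13].

- Up to $\sim$, a sum is unchanged when a summand is duplicated or a target is replaced by a bisimilar one.
- Contracting $\tau$-cycles and deleting $\tau$-loops preserves $\sim$.
- *Inertness.* Suppose $p$ has a $\tau$-transition to a process bisimilar to $q$. Suppose also that every transition $p\xrightarrow{\alpha}p'$ is either of this kind or matched by some $q\xrightarrow{\alpha}q'$ with $p'\sim q'$. Then $p\sim q$.

**Definition 2.** A *context* is a state $T$ of a finite automaton with *own moves* $T\xrightarrow{\alpha}T'$ and *joint moves* $T\xrightarrow{a/\alpha}T'$. For a process $p$, the process $T(p)$ has the following transitions:

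- $T(p)\xrightarrow{\alpha}T'(p)$ if $T\xrightarrow{\alpha}T'$;
- $T(p)\xrightarrow{\alpha}T'(p')$ if $T\xrightarrow{a/\alpha}T'$ and $p\xrightarrow{a}p'$;
- $T(p)\xrightarrow{\tau}T(p')$ if $p\xrightarrow{\tau}p'$.

An equivalence $\approx$ on processes is a *congruence* if $p\approx q$ implies $a.p\approx a.q$ and $T(p)\approx T(q)$ for all $a$ and $T$. It is *non-trivial* if it does not relate all processes.

Contexts abbreviate familiar operators. Give each move of $T$ a fresh name. Rename each action of $p$ into the names of the joint moves that read it, and block it if there are none. Compose the result in parallel with $T$, synchronising on the joint moves. Finally, rename or hide each name according to its output. This produces $T(p)$. Every congruence for prefixing, CSP-style parallel composition, relational renaming and hiding is thus a congruence in our sense.

*Basic contexts.* The *identity* context has a loop $a/a$ for each action in use. A process $p$ is also a *constant* context, with own moves only, and $p(r)\sim p$ for all $r$. For contexts $T_i$, the context $\sum_i\alpha_i.T_i$ is a fresh state with own moves to the $T_i$.

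A congruence that contains $\sim$ allows a target $p$ in a sum to be replaced by any $q\approx p$. To see this, start from $0.p\approx0.q$. Apply a context that has a joint move $0/\alpha$ to the identity, and own moves to constants for the other summands.

### 2.2 Boolean Matrix Products

An instance of the *masked product problem* consists of sets $A_1,\dots,A_n,B_1,\dots,B_n\subseteq\{1,\dots,d\}$, given as bit vectors, and a list $\Lambda$ of pairs $(i,j)$. The task is to decide, for each listed pair, whether $A_i$ meets $B_j$. These answers are selected entries of the product of an $n\times d$ and a $d\times n$ Boolean matrix. The size of the instance is $N=nd+|\Lambda|$.

Ordinary Boolean matrix multiplication is the case in which $d=n$ and all pairs are listed. For small $d$ the problem amounts to finding triangles in lopsided graphs, where polynomial savings were obtained only recently [1]. We know of no algorithm that solves all instances in time $N^{1+o(1)}$. All running times refer to the word RAM.

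**Definition 3.** An equivalence is *product-hard* if from each instance one can build, in $O(N)$ time, an LTS with two designated states for each $(i,j)\in\Lambda$, such that the answer for $(i,j)$ can be read off from whether these two states are related.

## 3 Branching Bisimilarity and Coarser Congruences

In this section, $\approx$ is a non-trivial congruence that contains $\sim$.

The proof proceeds as follows. We start from two processes that $\approx$ distinguishes, and use them as truth values. If a context evaluates a property to these values, then $\approx$ respects that property. Evaluating more complex properties requires a new pair of truth values. We show that either $\approx$ distinguishes the new pair too, or it is product-hard. If the second case never occurs, we obtain enough properties to characterise branching bisimilarity.

The main obstacle is the third clause of Definition 2. A context can neither see nor prevent the silent steps of its argument, so a property may cease to hold while it is being evaluated. Our truth values therefore have a silent step from "true" to "false".

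### 3.1 Probes and Terms

**Definition 4.** A *probe* is a pair $(X,Y)$ of acyclic processes over $\{0,1,\tau\}$ such that $X\not\approx Y$, the process $Y$ has no $\tau$-transition, and $X$ has exactly one, which leads to $Y$.

**Lemma 1.** *A probe exists.*

*Proof.* Take $X=0.\mathsf{nil}+\tau.\mathsf{nil}$ and $Y=\mathsf{nil}$, and suppose $X\approx Y$. For arbitrary $p$ and $q$, let $T$ have a joint move $0/\tau$ to the constant $p$ and an own move $\tau$ to the constant $q$. Then $\tau.p+\tau.q\sim T(X)\approx T(Y)\sim q$. By symmetry $\tau.p+\tau.q\approx p$. So $p\approx q$, contradicting non-triviality. ∎

A *domain* is a finite set $S$ of processes that is closed under $\tau$-transitions and contains no $\tau$-cycle. Inductions over a domain are on the length of the longest $\tau$-path from a process. A set $\varphi\subseteq S$ is *upward closed* if $r\in S$ and $r\xrightarrow{\tau}r'\in\varphi$ imply $r\in\varphi$.

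**Definition 5.** A probe $(X,Y)$ *observes* $\varphi\subseteq S$ if $\varphi$ is upward closed and there is a context $T_\varphi$ with $T_\varphi(r)\sim X$ for $r\in\varphi$ and $T_\varphi(r)\sim Y$ for $r\in S\setminus\varphi$.

The next lemma says when the silent steps of the argument can be ignored.

**Lemma 2.** *Let $T=\sum_i\alpha_i.T_i$ and $F(r)=\sum_i\alpha_i.T_i(r)$. Suppose that for every $r\xrightarrow{\tau}r'$ in a domain $S$, either $F(r)\sim F(r')$, or $F(r)$ has a $\tau$-transition to a process bisimilar to $F(r')$. Then $T(r)\sim F(r)$ for all $r\in S$.*

*Proof.* By induction, $T(r)$ is bisimilar to $F(r)$ extended with a summand $\tau.F(r')$ for each $r\xrightarrow{\tau}r'$. Each extra summand duplicates an existing one or leads to a process bisimilar to $F(r)$. If all are duplicates we are done. Otherwise inertness applies. ∎

Fix a probe $(X,Y)$. We need many independent copies of it, which we address by binary words. For $k\ge0$, a bit $b$ and a word $\omega$ of length $k$, let

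$$
\begin{aligned}
\bot_0&=Y, & \bot_{k+1}&=0.\bot_k+1.\bot_k,\\
e_\epsilon&=X, & e_{b\omega}&=b.e_\omega+(1-b).\bot_k+\tau.\bot_{k+1}.
\end{aligned}
$$

A *term* is $\bot$, a variable, or a bracket $[\Gamma]$, where $\Gamma$ is a finite set of terms called its *members*. We list members freely, writing for instance $[t,\Gamma]$ for $[\{t\}\cup\Gamma]$. A *coding* assigns distinct words of a common length $\ell$ to the variables in use. Given a coding, terms denote processes:

- $\bot$ denotes $\bot_\ell$;
- a variable with code $\omega$ denotes $e_\omega$;
- $[\Gamma]$ denotes $\tau.\bot+\sum_{t\in\Gamma}\tau.t$.

We take $\ell\ge1$ unless stated otherwise. Every term other than $\bot$ has a $\tau$-transition to $\bot$. Hence

$$
[\,]\sim\bot,\qquad[\bot,\Gamma]\sim[\Gamma],\qquad[t,\Gamma]\sim t\ \text{ if all elements of }\Gamma\text{ are members of }t. \tag{1}
$$

In particular $[t]\sim t$ for every term $t$. With the shortest possible coding, the number of processes $e_\omega$ and $\bot_k$ is linear in the number of variables. A collection of terms with shared subterms therefore denotes an acyclic LTS of linear size.

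**Lemma 3.** *If the probe observes $\varphi\subseteq S$, then for every term $t$ there is a context $\varphi?t$ with $(\varphi?t)(r)\sim t$ for $r\in\varphi$ and $(\varphi?t)(r)\sim\bot$ for $r\in S\setminus\varphi$.*

*Proof.* Let $E_\epsilon=T_\varphi$ and $E_{b\omega}=b.E_\omega+(1-b).\bot_{|\omega|}+\tau.\bot_{|\omega|+1}$. A $\tau$-transition never enters $\varphi$, and one that leaves $\varphi$ is matched by the last summand. By Lemma 2 and induction on $\omega$, the context $E_\omega$ yields $e_\omega$ on $\varphi$ and $\bot_{|\omega|}$ elsewhere. This handles variables.

For $\bot$, use the constant $\bot$. For $[\Gamma]$, use $\tau.\bot+\sum_{t\in\Gamma}\tau.(\varphi?t)$, to which Lemma 2 applies in the same way. ∎

**Lemma 4.** *Let $\sigma$ map a non-empty finite set of variables, coded with length $\ell\ge1$, to terms coded with length $\ell'\ge0$. There is a context $K_\sigma$ with $K_\sigma(t)\sim t\sigma$ for all terms $t$ over these variables.*

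*Proof.* In the domain $\{X,Y\}$, the identity context shows that $\{X\}$ is observed. For each variable $x$, give $K_\sigma$ a separate path of $\ell$ joint moves $b/\tau$ that spells the code of $x$ and ends in $\{X\}?\sigma(x)$.

Let $K$ be a non-initial state on this path, with $\omega$ still to be read, and let $|\omega'|=|\omega|$. We claim that $K(e_{\omega'})\sim\sigma(x)$ if $\omega'=\omega$, that $K(e_{\omega'})\sim\bot_{\ell'}$ otherwise, and that $K(\bot_{|\omega|})\sim\bot_{\ell'}$. For empty $\omega$ this is Lemma 3. For non-empty $\omega$, the process $K(\bot_{|\omega|})$ has a single transition, which is silent and leads by induction to a process bisimilar to $\bot_{\ell'}$. It follows that $K(e_{\omega'})\sim\tau.p+\tau.\bot_{\ell'}\sim p$, where $p$ is the claimed value.

The same calculation at the initial state gives $K_\sigma(x)\sim\sigma(x)$ and $K_\sigma(\bot)\sim\bot_{\ell'}$. A bracket has only silent transitions, so $K_\sigma([\Gamma])=\tau.K_\sigma(\bot)+\sum_{t\in\Gamma}\tau.K_\sigma(t)$. Induction on terms finishes the proof. ∎

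Consequently $s\approx t$ implies $s\sigma\approx t\sigma$, and the choice of coding does not matter. Taking $\ell'=0$ shows that $x\not\approx\bot$ for every variable $x$, because $X\not\approx Y$.

Write $q\rhd s$ if $[q,s]\approx q$. Informally, $\approx$ does not notice a new silent step from $q$ to $s$. We have

$$
q\approx p\ \text{ and }\ s\text{ is a member of }p\quad\Longrightarrow\quad q\rhd s, \tag{2}
$$

since $[q,s]\approx[p,s]\sim p\approx q$.

### 3.2 Two Reductions

The rest of the argument uses five terms over variables $x,y,z$:

$$
t_0=\bot,\qquad t_1=x,\qquad t_2=[y,t_1],\qquad t_3=[z,t_2],\qquad t_4=[t_3,t_2,t_1].
$$

The term $t_3$ needs two silent steps to reach $t_1$, whereas $t_4$ can do so in one. The candidate for the next probe is

$$
Y'=\sum_{k=0}^{3}0.t_k,\qquad X'=\sum_{k=0}^{4}0.t_k+\tau.Y'.
$$

**Lemma 5.** *If $t_4\approx t_3$, then answering a list of reachability queries in an acyclic directed graph reduces in linear time to computing the classes of $\approx$. In particular, $\approx$ is product-hard.*

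*Proof.* We first show that if $p$ is a member of $q$ and $p\rhd s$, then $q\rhd s$. Let $\sigma$ send $x,y,z$ to $s,p,q$. Then $t_2\sigma=[p,s]\approx p$, and so $t_3\sigma\approx[q,p]\sim q$. Hence $q\approx t_4\sigma$. As $s$ is a member of $t_4\sigma$, (2) applies.

Take a variable $x_v$ for each vertex $v$ of the graph. Let $q_v$ be the bracket whose members are $x_v$ and the terms $q_{v'}$ for all edges $v\to v'$. We claim that $q_v\rhd x_w$ iff $w$ is reachable from $v$.

1. Suppose $w$ is reachable. We have $q_w\rhd x_w$ by (2), and the first paragraph propagates this backwards along a path.
2. Suppose $w$ is not reachable. Substitute $x$ for $x_w$ and $\bot$ for all other variables. By (1), $q_v$ becomes $\bot$ and $[q_v,x_w]$ becomes $x$. Since $x\not\approx\bot$, we do not have $q_v\rhd x_w$.

Each query adds just one state $[q_v,x_w]$. For the masked product problem, use three layers of vertices, with edges $i\to c$ for $c\in A_i$ and $c\to j$ for $c\in B_j$. ∎

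**Lemma 6.** *If $t_4\not\approx t_3$ and $X'\approx Y'$, then $\approx$ is product-hard.*

*Proof.* Let $\sigma$ be a substitution, and let $\Gamma$ be a set of terms that contains $t_1\sigma$, $t_2\sigma$ and $t_3\sigma$ up to $\sim$. Consider the context with a joint move $0/\tau$ to $K_\sigma$ and an own move $\tau$ to each constant in $\Gamma$. Applying it to $X'\approx Y'$ gives

$$
[\,\Gamma,\ [\Gamma],\ t_4\sigma\,]\approx[\Gamma]. \tag{3}
$$

Given an instance of the masked product problem, take variables $x_1,\dots,x_d,y,z$ and put

$$
w=[y,x_1,\dots,x_d],\qquad u=[z,w],\qquad q_i=[\,u,\ w,\ \{x_c\mid c\notin A_i\}\,].
$$

For $B_j=\{c_1,\dots,c_h\}$, put

$$
s_{j,0}=u,\qquad s_{j,l}=[s_{j,l-1},w,x_{c_l}]\quad(1\le l\le h),\qquad s_j=s_{j,h}.
$$

Together with the terms $[q_i,s_j]$ for $(i,j)\in\Lambda$, these denote an LTS of size $O(N)$. We claim that $q_i\rhd s_j$ iff $A_i\cap B_j=\emptyset$.

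1. Suppose the sets are disjoint. Let $\Gamma_0$ be the set of members of $q_i$, and let $\Gamma_l=\Gamma_{l-1}\cup\{[\Gamma_{l-1}],s_{j,l}\}$. For $1\le l\le h$, let $\sigma$ send $x,y,z$ to $x_{c_l},w,s_{j,l-1}$. The variable $x_{c_l}$ is a member of $w$, and $w$ is a member of $s_{j,l-1}$. So (1) gives
$$t_1\sigma=x_{c_l},\qquad t_2\sigma\sim w,\qquad t_3\sigma\sim s_{j,l-1},\qquad t_4\sigma\sim s_{j,l}.$$
The first three right-hand sides lie in $\Gamma_{l-1}$, the first one because $c_l\notin A_i$. By (3), $[\Gamma_l]\approx[\Gamma_{l-1}]$. Thus $q_i\approx[\Gamma_h]$, and $s_j\in\Gamma_h$. By (2), $q_i\rhd s_j$.

2. Suppose $c_l\in A_i$ for some $l$. Substitute $x$ for $x_{c_l}$ and $\bot$ for every other $x_c$, leaving $y$ and $z$ fixed. Up to $\sim$, the term $w$ becomes $t_2$, the term $u$ becomes $t_3$, and $q_i$ becomes $[t_3,t_2]\sim t_3$. The terms $s_{j,l'}$ with $l'<l$ all become $t_3$. Then $s_{j,l}$ becomes $t_4$, and each later one becomes $[t_4,t_2]\sim t_4$. Hence $[q_i,s_j]$ becomes $[t_3,t_4]\sim t_4$. Since $t_4\not\approx t_3$, we do not have $q_i\rhd s_j$. ∎

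### 3.3 Observing the Branching Structure

For subsets $\delta,\psi,\chi$ of a domain $S$, define

$$
\mathsf U(\delta,\alpha,\psi,\chi)=\{r\in S\mid r\Rightarrow r'\xrightarrow{\alpha}r''\text{ for some }r'\in\delta\text{ and }r''\in\psi\setminus\chi\}.
$$

This is a form of the until modality of De Nicola and Vaandrager [9]. Its restriction to upward closed sets is in the spirit of the positive logic of Geuvers and Golov [11].

We call a set *derived* from a probe if it has one of the following forms, where the probe observes $\varphi,\delta,\psi$ and $\chi$:

- $\varphi\cap\psi$;
- $\mathsf U(\delta,a,\psi,\chi)$ with $\chi\subseteq\psi$;
- $\mathsf U(\delta,\tau,\psi,\chi)$ with $\delta\subseteq\chi\subseteq\psi$.

Derived sets are upward closed. All three forms can be expressed by the single difference between $t_4$ and $t_3$.

**Lemma 7.** *For every derived set $\theta$ there are a context $R$ and a map $\kappa:S\to\{0,\dots,4\}$ such that $R(r)\sim t_{\kappa(r)}$ for all $r\in S$, and $\kappa(r)=4$ iff $r\in\theta$.*

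*Proof.* All values and targets below are given up to $\sim$. For $\theta=\varphi\cap\psi$, take

$$R=\tau.\bot+\tau.(\varphi?t_3)+\tau.(\psi?t_2)+\tau.(\psi?t_1).$$

The process $F(r)$ of Lemma 2 is $t_4$ on $\varphi\cap\psi$, $t_3$ on $\varphi\setminus\psi$, $t_2$ on $\psi\setminus\varphi$, and $t_0$ elsewhere. Since both sets are upward closed, a $\tau$-transition can change the value only from $t_4$ or to $t_0$. In either case $F(r)$ has the required transition, so Lemma 2 applies.

Now let $\theta=\mathsf U(\delta,\alpha,\psi,\chi)$, and note that $\theta\subseteq\delta$. Let $\rho(r)\in\{0,1,2\}$ count how many of the sets $\chi,\psi$ contain $r$. This number does not increase along $\tau$-transitions. By Lemma 2, the context

$$G=\tau.\bot+\tau.(\chi?t_2)+\tau.(\psi?t_1)$$

satisfies $G(r)\sim t_{\rho(r)}$. For this form of $\theta$ we take $S$ to be closed under all transitions, as it is in every application below. Put

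$$R=\tau.\bot+\tau.(\delta?t_3)+\tau.M,$$

where $M=G$ if $\alpha=\tau$. If $\alpha$ is visible, let $M$ be the constant $t_2$, and give $R$ an additional joint move $\alpha/\tau$ to $G$. All transitions of $R(r)$ are silent. We determine $R(r)$ by induction.

1. Let $r\notin\delta$, so that no $\tau$-successor of $r$ is in $\delta$. Put $\kappa(r)=\rho(r)$ if $\alpha=\tau$, and $\kappa(r)=2$ otherwise. Through $M$, the process $R(r)$ has a transition to $t_{\kappa(r)}$. Every transition of $R(r)$ leads to some $t_k$ with $k\le\kappa(r)$. As $\kappa(r)\le2$, the term $t_{\kappa(r)}$ has a transition to each $t_k$ with $k<\kappa(r)$. Inertness gives $R(r)\sim t_{\kappa(r)}$.

2. Let $r\in\delta$. The own moves give transitions to $t_0$, $t_2$ and $t_3$. Each $\alpha$-transition from $r$ into $\psi\setminus\chi$ gives a transition to $t_1$. Each $\tau$-transition from $r$ into $\theta$ gives one to $t_4$. All remaining transitions lead to $t_0$, $t_2$ or $t_3$. There are three cases.
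   - If $r\notin\theta$, then $R(r)\sim[t_3,t_2]\sim t_3$.
   - If a $\tau$-successor of $r$ is in $\theta$, then $R(r)\sim t_4$ by inertness.
   - Otherwise $r\in\theta$ has an $\alpha$-transition into $\psi\setminus\chi$, and $R(r)\sim[t_3,t_2,t_1]=t_4$. ∎

From here on, derived sets are considered only in domains closed under all transitions. We call such domains *closed*.

**Lemma 8.** *Suppose that for every closed domain and every probe, some probe observes all the derived sets. Then $\approx$ equals $\sim$.*

*Proof.* Let $p\approx q$. We may assume that no $\tau$-cycle is reachable from either process. Let $S$ be the set of all states reachable from them. Choose a probe $(X,Y)$ that observes as many subsets of $S$ as possible, and let $\mathcal O$ be the family of these subsets.

Each $\varphi\in\mathcal O$ is derived, as $\varphi\cap\varphi$. By the hypothesis and maximality, $\mathcal O$ therefore contains all derived sets. It contains $\emptyset$ and $S$, by constant contexts. It is closed under union, by Lemma 2 applied to $\tau.T_\varphi+\tau.T_\psi+\tau.Y$.

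Write $r\equiv s$ if $r$ and $s$ belong to the same sets of $\mathcal O$. Then $p\equiv q$, for otherwise a context would turn $p\approx q$ into $X\approx Y$. It remains to show that $\equiv$ is a branching bisimulation.

Let ${\uparrow}r$ be the least set of $\mathcal O$ that contains $r$. Since all sets of $\mathcal O$ are upward closed,

$$
r\Rightarrow r'\ \text{ and }\ r'\in{\uparrow}r\quad\Longrightarrow\quad r'\equiv r. \tag{4}
$$

Let $r\equiv s$ and $r\xrightarrow{\alpha}r'$. If $\alpha=\tau$ and $r'\equiv r$, there is nothing to prove. Otherwise put $\delta={\uparrow}r={\uparrow}s$ and $\psi={\uparrow}r'$. Let $\chi$ be the union of the sets of $\mathcal O$ that are contained in $\psi$ and omit $r'$.

The set $\psi\setminus\chi$ is the $\equiv$-class of $r'$. Indeed, this class lies in $\psi$ and misses $\chi$. Conversely, an element of $\psi$ lies in every set of $\mathcal O$ that contains $r'$. If it also lies in some $\varphi\in\mathcal O$ that omits $r'$, then it lies in $\varphi\cap\psi\subseteq\chi$.

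If $\alpha=\tau$, then $r\in\psi$, so $\delta\subseteq\psi$. In that case also $r'\notin\delta$ by (4), and hence $\delta\subseteq\chi$.

For every $\alpha$, then, $\mathsf U(\delta,\alpha,\psi,\chi)$ is derived and belongs to $\mathcal O$. It contains $r$, and therefore $s$. So $s\Rightarrow s'\xrightarrow{\alpha}s''$ with $s'\in\delta$ and $s''\equiv r'$. By (4), $s'\equiv s\equiv r$. ∎

**Theorem 1.** *Every non-trivial congruence that is strictly coarser than branching bisimilarity is product-hard, already on acyclic systems with two visible actions.*

*Proof.* Suppose $\approx$ is not product-hard on such systems, and let $(X,Y)$ be any probe. Lemma 5 gives $t_4\not\approx t_3$, and then Lemma 6 gives $X'\not\approx Y'$. So $(X',Y')$ is a probe.

For a derived set $\theta$ in a closed domain, take $R$ from Lemma 7 and consider the context

$$0.R+\sum_{k=0}^{3}0.t_k+\tau.Y'.$$

By Lemma 2 it yields $X'$ on $\theta$ and $Y'$ elsewhere. Thus $(X',Y')$ observes all derived sets. By Lemma 8, $\approx$ equals $\sim$, a contradiction. ∎

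If the classes of such a congruence can be computed in time $O(m^\gamma)$ on systems of size $m$, then masked products take time $O(N^\gamma)$. In particular, $n\times n$ Boolean matrices can be multiplied in time $O(n^{2\gamma})$. The reduction depends on $\approx$ only through one fixed probe and the choice between Lemmas 5 and 6.

### 3.4 Suspension

A *suspending context* may mark some of its states as suspended. A suspended state has no incoming or outgoing joint moves, and the third clause of Definition 2 does not apply to it. This models a scheduler that interrupts a component and later resumes it. Such contexts fit the cool rule formats, which preserve weak and branching bisimilarity [12].

**Theorem 2.** *Let $\approx$ be a non-trivial congruence that is strictly coarser than branching bisimilarity and is preserved by suspending contexts. Suppose its classes can be computed in time $O(m^\gamma)$, where $\gamma\ge1$. Then, for every fixed $h\ge3$, a cycle of length $h$ in a directed graph of size $m$ can be detected in time $O(m^\gamma\log^{\gamma+1}m)$.*

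*Proof.* Colour coding [2] reduces cycle detection to $O(\log m)$ instances, each of size $O(m)$, of the following problem. We are given layers $V_0,\dots,V_h$, where $V_h$ is a copy of $V_0$ and each edge leads to the next layer. We ask whether some vertex of $V_0$ reaches its copy.

This is a list of reachability queries. It is also the complement of an inclusion $L_1\subseteq L_2$ between sets of binary words of one length. Encode vertices by blocks of $O(\log m)$ bits, giving a vertex and its copy the same block. Let $L_1$ consist of the encodings of paths from $V_0$ to $V_h$. Let $L_2$ consist of the words whose first and last blocks differ. Both have complete, layered, deterministic automata of size $O(m\log m)$: one remembers the current vertex, and the other remembers the first block. The idea of reducing from automaton inclusion comes from [15].

If $t_4\approx t_3$ for some probe, Lemma 5 proves the theorem. So assume $t_4\not\approx t_3$ for all probes. Write $\langle p,q\rangle=0.p+1.q$, and put

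$$
Y''=\sum_{k=0}^{3}0.\langle t_k,t_k\rangle,\qquad X''=\sum_{k=0}^{3}0.\langle t_k,t_k\rangle+0.\langle t_4,t_3\rangle+\tau.Y''.
$$

Suppose first that $X''\approx Y''$ for some probe. Let $D_i(p)$ be the automaton for $L_i$, with the accepting states of its last layer replaced by $p$ and the rejecting ones by $t_3$. Define

$$
Q=\sum_{k=0}^{3}0.D_2(t_k),\qquad P=\sum_{k=0}^{3}0.D_2(t_k)+0.D_1(t_4)+\tau.Q.
$$

We show that $P\approx Q$ iff $L_1\subseteq L_2$, which proves the theorem in this case.

1. Let $L_1\subseteq L_2$. Take a context that makes a joint move $0/0$ and then spells a word $\omega$ along a complete binary tree of own moves. If $\omega\in L_1$, it continues with $0/\tau$ to the identity. If $\omega\in L_2\setminus L_1$, it continues with $1/\tau$ to the identity. Otherwise it becomes the constant $t_3$. Up to $\sim$, this context maps $X''$ to $P$ and $Y''$ to $Q$.
2. Let $\omega\in L_1\setminus L_2$. Take the context that reads $0\omega$ by joint moves with output $\tau$ and then becomes the identity. Up to $\sim$, it maps $Q$ to $t_3$ and $P$ to $\tau.t_3+\tau.t_4\sim t_4$. So $P\not\approx Q$.

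In the remaining case, $(X'',Y'')$ is a probe for every probe $(X,Y)$. Allow suspending contexts in Definition 5. Lemmas 2, 3, 7 and 8 keep their proofs. For a derived set $\theta$, take $R$, $\kappa$ and, where defined, $M$ from Lemma 7. According to the form of $\theta$, let $R'$ be the sum

$$
\tau.\bot+\tau.(\varphi?t_3)+\tau.(\psi?t_2)\qquad\text{or}\qquad\tau.\bot+\tau.(\delta?t_3)+\tau.M,
$$

with its initial state suspended. By (1), $R'(r)\sim t_{\min(\kappa(r),3)}$.

Let $W=0.R+1.R'$, again with a suspended initial state. Then $W(r)\sim\langle t_4,t_3\rangle$ on $\theta$, and $W(r)\sim\langle t_{\kappa(r)},t_{\kappa(r)}\rangle$ elsewhere. By Lemma 2, the context $0.W+\sum_{k\le3}0.\langle t_k,t_k\rangle+\tau.Y''$ shows that $(X'',Y'')$ observes $\theta$. By Lemma 8, $\approx$ equals $\sim$, so this case does not occur. ∎

It has been conjectured that no single exponent below 2 suffices to detect directed cycles of every fixed length [3]. Under that conjecture, Theorem 2 forces $\gamma\ge2$.

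## 4 Parity Games

A parity game $(V,\to,\Omega,\mathcal P)$ is a finite directed graph in which every vertex has a successor. Each vertex $v$ has a priority $\Omega(v)$ and an owner $\mathcal P(v)$, who is player *even* ($0$) or player *odd* ($1$) and chooses the next vertex. The least priority seen infinitely often determines the winner by its parity. We write $n$ and $m$ for the numbers of vertices and edges.

### 4.1 Equivalences from Process Theory

As in [6], we regard $\lambda(v)=(\Omega(v),\mathcal P(v))$ as a label. A game becomes an LTS when each edge $v\to w$ is labelled $\tau$ if $\lambda(v)=\lambda(w)$, and $\lambda(w)$ otherwise. An equivalence on processes then relates two vertices if they have the same label and are equivalent as processes. For $\eqsim$ this gives the stuttering equivalence of [6], and for $\sim$ its divergence-blind version.

**Theorem 3.** *Let $\approx$ be a congruence that contains $\eqsim$ and relates only processes with the same traces. Then $\approx$ is contained in $\sim$, or it is product-hard on parity games with two priorities.*

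*Proof.* Let $\Delta p$ be $p$ with a $\tau$-loop added at every state. This is the effect of the identity context extended with an own $\tau$-loop. Define $p\approx^\Delta q$ iff $\Delta p\approx\Delta q$.

The relation $\approx^\Delta$ contains $\approx$. It is a congruence, because $\Delta T(p)=T(\Delta p)$ and $\Delta(a.p)=\Delta(a.\Delta p)$. It contains $\sim$, because $\sim$ and $\eqsim$ agree when every state has a $\tau$-loop. It is non-trivial, because it preserves traces. If $\approx$ is not contained in $\sim$, Theorem 1 therefore applies to $\approx^\Delta$. So $\approx$ is product-hard on systems over $\{0,1,\tau\}$ that have a $\tau$-loop at every state.

Turn such a system into a game with vertices $(p,\pi,b)$, where $\pi\in\{0,1\}$ is the priority and $b\in\{0,1\}$ the owner. A transition $p\xrightarrow{\tau}p'$ gives the edges $(p,\pi,b)\to(p',\pi,b)$. A transition $p\xrightarrow{a}p'$ gives the edges $(p,\pi,b)\to(p',1-\pi,a)$.

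As a process, $(p,0,0)$ is the image of $p$ under a fixed four-state context. Renaming each label $(\pi,a)$ to $a$ maps it back to a process strongly bisimilar to $p$. Hence $p\approx q$ iff $(p,0,0)\approx(q,0,0)$. ∎

### 4.2 Governed Stuttering Bisimilarity

Theorem 3 does not cover equivalences that relate vertices of different players. We now treat the one introduced for this purpose in [7].

For disjoint sets $B,U\subseteq V$, let $\mathsf{Attr}_i(B,U)$ be the set of vertices of $B$ from which player $i$ can force the play into $U$ without leaving $B$ earlier. This set is computed by the usual backward search. Player $i$ *diverges in $B$* from $v$ if $i$ can keep the play in $B$ forever. For $v\in B$, this holds iff $v\notin\mathsf{Attr}_{1-i}(B,V\setminus B)$.

**Definition 6** ([7, 8]). An equivalence on $V$ is a *governed stuttering bisimulation* if every class $B$ satisfies the following conditions.

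- (a) All vertices of $B$ have the same priority.
- (b) If a vertex of $B$ owned by $i$ has an edge into another class $C$, then $\mathsf{Attr}_i(B,C)=B$.
- (c) Each player diverges in $B$ from all vertices of $B$ or from none.

There is a coarsest governed stuttering bisimulation [8], which we write $\eqsim_g$. It is known to be computable in $O(n^2m)$ time [7].

We use partition refinement. A *test* for a partition is a triple $(B,i,U)$, where $B$ is a block and $i$ a player. In a *divergence test*, $U=V\setminus B$. In an *exit test*, $U$ is another block, into which some vertex of $B$ owned by $i$ has an edge. A test *splits* if $\mathsf{Attr}_i(B,U)$ is neither empty nor $B$.

The first lemma below says that splitting is sound. It also underlies the algorithm of [7], and we include a proof for completeness.

**Lemma 9.** *If $B$ and $U$ are disjoint unions of $\eqsim_g$-classes, then $A=\mathsf{Attr}_i(B,U)$ is a union of classes too.*

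*Proof.* Call a class *good* if it is contained in $A\cup U$. Suppose the backward search adds a vertex whose class is not good. Let $v$ be the first such vertex, and $K\subseteq B$ its class.

If $i$ owns $v$, then $v$ has an edge into a good class, and (b) gives $K\subseteq A$.

Otherwise all successors of $v$ lie in good classes, and so outside $K$. By (c), the opponent diverges in $K$ from no vertex, so $i$ can force the play out of $K$. By (b) applied at $v$, every other class entered by an edge from $K$ contains a successor of $v$, and is therefore good. Again $K\subseteq A$. Both cases contradict the choice of $v$. ∎

The *weight* of a set of vertices is the sum of their in- and out-degrees. The *cost* of a splitting test is the weight of the lighter of its two parts.

**Lemma 10.** *For any $\beta\ge1$ there is an $O(\beta m)$-time search that finds a splitting test whenever some splitting test has cost at most $\beta$.*

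*Proof.* Group the edges by their source and target blocks, in $O(m)$ time. A test on $B$ takes time linear in the weight of $B$. The search has three stages.

1. Run all divergence tests.
2. For every block and player, run any $\beta+1$ exit tests, or all of them if there are fewer.
3. Start each of the at most $m$ exit tests from the edges that lead from $B$ to $U$. Abandon it as soon as the attracted set would exceed weight $\beta$.

Each stage takes $O(\beta m)$ time. Let $(B,i,U)$ be a splitting exit test of cost at most $\beta$, with parts $A=\mathsf{Attr}_i(B,U)$ and $Z=B\setminus A$. If $A$ has weight at most $\beta$, the third stage finds the split.

Otherwise $Z$ has weight at most $\beta$, so it has edges into at most $\beta$ blocks. From $Z$, the opponent of $i$ can keep the play in $Z$ for as long as it stays in $B$. Consider any exit test $(B,i,U')$ such that $Z$ has no edge into $U'$. Its attractor misses $Z$, and it is non-empty by the definition of an exit test. So this test splits. The second stage runs such a test or runs $(B,i,U)$ itself. ∎

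The lower bound below has the same shape as the reduction to generalised Büchi games in [5], with an arbitrary circuit in place of an orthogonality test.

**Theorem 4.** *The classes of $\eqsim_g$ can be computed in $O(m^2\log m)$ time. Conversely, suppose that for some $0<\varepsilon\le1$ one can decide $v\eqsim_g w$ in $O(m^{2-\varepsilon})$ time on games with two priorities. Then satisfiability of Boolean circuits with $\nu$ inputs and size $s\ge\nu$ is decidable in $O(2^{(1-\varepsilon/2)\nu}s^2)$ time.*

*Proof.* For the algorithm, start from the partition by priority. Apply Lemma 10 with $\beta=1,2,4,\dots$ until a split is found or $\beta>2m$. Perform the split and repeat. When no test splits, the partition satisfies Definition 6. By Lemma 9, it is then $\eqsim_g$.

A split of cost $\mu$ is found in $O(\mu m)$ time, because the search fails only while $\beta$ is below the cost of every split. A vertex lies in the lighter part of a split $O(\log m)$ times, so the costs sum to $O(m\log m)$. The last, unsuccessful round takes $O(m^2)$ time.

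For the converse, split the inputs of the given circuit into two halves. Let $C$ be the conjunction, over all assignments to the second half, of the negated circuit. The given circuit is unsatisfiable iff $C$ accepts each of the assignments $\xi_1,\dots,\xi_H$ to the first half. By doubling its gates, we write $C$ with conjunctions and disjunctions over literals. Let $o$ be its output gate. We build the following game.

- There is a chain $c_{2H}\to\dots\to c_1\to c_0$, with a loop at $c_0$. Player even owns it, and $\Omega(c_k)=k\bmod2$. All other vertices have priority 1.
- Each gate has edges to its arguments. Even owns the disjunctions and odd the conjunctions.
- Each literal is owned by even. It has an edge to $o$, and an edge to $c_{2j}$ whenever $\xi_j$ makes it true.
- A further vertex $o'$ of even has a loop and edges to $c_2,c_4,\dots,c_{2H}$.

The game has $O(2^{\nu/2}s)$ edges. Distinct chain vertices are inequivalent. Indeed, if $c_k\eqsim_g c_l$ with $k<l$, then (a) and (b) give $c_{k-1}\eqsim_g c_{l-1}$ as long as $k>0$. Eventually $c_0\eqsim_g c_{l-k}$, which violates (b). We claim that $o\eqsim_g o'$ iff $C$ accepts every $\xi_j$.

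1. Suppose $C$ accepts them all. Let $K$ be the set of vertices outside the chain. Only vertices of even have edges that leave $K$. From any gate or literal, even can wait for a literal and move to $o$. She can then keep the play on gates that are true under $\xi_j$, reach a true literal, and move to $c_{2j}$. From $o'$ she moves there directly. Moreover, even diverges in $K$ from every vertex and odd from none. So $K$, together with the singletons of the chain, satisfies Definition 6.
2. Suppose $C$ rejects $\xi_j$. From $o$, odd can keep the play on gates and literals that are false under $\xi_j$ until it enters the chain, if it ever does. The first vertex of priority 0 is then not $c_{2j}$, and so not equivalent to $c_{2j}$. Since $o'\to c_{2j}$, condition (b) gives $o\not\eqsim_g o'$. ∎

### 4.3 Discussion

For games with $m=O(n)$, Theorem 4 lowers the bound of [7] from $O(n^3)$ to $O(n^2\log n)$. The games in its lower bound can be solved in linear time, since even wins exactly where she can force the play into the chain. Unless circuit satisfiability admits an exponential speed-up, minimising these games modulo $\eqsim_g$ is far more expensive than solving them.

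## 5 Conclusions

We have shown that branching bisimilarity cannot be weakened to any non-trivial congruence without making minimisation as hard as the masked product problem. Up to divergence, the same holds for trace-preserving congruences that weaken stuttering equivalence on parity games. This supports the choice made in [6]. For governed stuttering bisimilarity, we have determined the exponent in terms of the number of edges, relative to the hardness of circuit satisfiability.

These are worst-case results, so a weaker equivalence may still pay off on particular inputs. Theorems 1 to 3 concern computing all classes, as quotienting requires, rather than comparing one pair of states. They do not cover equivalences that fail to be congruences.

We do not know whether suspension is needed in Theorem 2. If it is, there may be a congruence strictly coarser than branching bisimilarity that is computable in truly subquadratic time. Theorem 4 also leaves open the complexity of governed stuttering bisimilarity on dense games.
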